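# The Training Cost of Model-Agnostic Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-agnostic private learner sees its hypothesis class only through calls to a non-private learner. We ask how many examples, summed over all calls, it must pass to that learner. We assume a proper, possibly randomized learner for a class of VC-dimension $V$ that always comes within $V$ mistakes of the empirical optimum. Such a learner has optimal agnostic sample complexity. Let $\gamma$ bound the best error in the class, and let the target error $\alpha$ satisfy $C\gamma\le\alpha\le 1/20$ for a large constant $C$. For $(\epsilon,\delta)$-differential privacy with $n$ private examples, $\epsilon\le1$ and $\delta\le 1/(4nV^{3/2})$, we prove that the cost is
$$\tilde\Omega\big(V+V^{3/2}\sqrt{\gamma/\alpha}\big),$$
and we match this bound with $n=\tilde O(V^2/\epsilon\alpha)$. The lower bound allows arbitrary adaptive calls and unlimited public unlabeled data, and it depends on $n$ only through logarithms. Hence, for small constant $\gamma$ and $\alpha$ and constant $\epsilon$, the $\tilde O(V^{3/2})$ training cost of the construction of Bassily, Thakkar and Thakurta is optimal up to logarithmic factors. We prove analogous bounds for answering classification queries. In the realizable case, we show that cost $\tilde O(V)$ requires $\tilde\Omega(V^2/\alpha)$ private examples, which is tight for constant $\epsilon$.

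## 1 Introduction

Model-agnostic private learning, as formulated by Bassily, Thakkar and Thakurta [4], makes a non-private learner private without looking inside it. The private data is split among several teachers, their votes privately label some public feature vectors, and a student is trained on the result. For a class of VC-dimension $V$ and constant accuracy and privacy parameters, the construction trains $\tilde O(\sqrt V)$ teachers on $\tilde O(V)$ examples each. It therefore exceeds non-private learning by a factor of about $\sqrt V$ in both data and training. The overhead in data can be removed by calling the learner exponentially many times [1, 10].

We study the overhead in training. Define the *training cost* of an algorithm as the total number of examples it passes to the learner. There are several plausible ways to bring it below $V^{3/2}$. An algorithm could use spare private data to test its teachers or to select their examples. It could train each teacher on labels produced by earlier ones. It could also run the learner on relabeled public points, hoping to erase the peculiarities of a teacher before anything is released. A lower bound for aggregating votes excludes none of these.

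We show that under label noise no such strategy saves more than logarithmic factors, even when the learner is guaranteed to be proper and statistically optimal on every distribution.

**Related Work:** The teacher–student method is due to Papernot et al. [17] and builds on subsample-and-aggregate [16]. Liu et al. [14] sharpened the rates of [4] and showed that majority voting can be inconsistent in the agnostic case.

The closest lower bound is that of Peter, Tsfadia and Ullman [18], which extends the fingerprinting method [8, 22]. It shows that a mechanism needs $\tilde\Omega(\sqrt T)$ vote vectors when up to $T$ coordinates are contested. That mechanism must protect each entire vector, and it has no learner to call. Our algorithms need only protect single examples, and they decide how every teacher is trained.

Linder et al. [13] and Steinke and Steinke [20] bound the number of evaluations needed to privatize a real-valued black box. In that setting, a polylogarithmic number suffices for constant $\epsilon$ once data is plentiful. Menart and Nikolov [15] prove dimension-dependent lower bounds on gradient queries in private convex optimization, where a query concerns one example. Block et al. [6] learn privately with public data and only two calls to an *exact* weighted empirical risk minimizer. Our result shows that this efficiency does not extend to general statistically optimal learners. We know of no earlier lower bound on training cost that is polynomially larger than the non-private cost and applies to all model-agnostic algorithms.

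**Our Techniques:** The hard learner returns codewords of a fingerprinting code [22], slightly modified to fit its input. The index of each codeword contains a *tag*, which is a feature vector from the training input. The algorithm cannot see tags, but an attacker who traces the output to a codeword can read one. Hiding training data in a model is an idea from [19].

The difficulty is that the algorithm can retrain on relabeled public points and so obtain a codeword with a harmless tag. Our learner prevents this by *running the tracing procedure on its own input*. When the input points to an earlier codeword, the new codeword inherits that codeword's tag. Every useful reply then descends from a call that contained private data.

Inputs that are uninformative are answered from a fixed family of decoys, in the spirit of oracle lower bounds for boosting [11]. The code uses a Beta prior, as in [21]. We pair the usual correlation score with a second score, which defeats attempts to drown the first in noise by oversampling contested points.

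### 1.1 Our Contributions

Call a proper learner a *near-ERM* if it always makes at most $V$ more mistakes on its input than the best hypothesis. The statements below concern algorithms that are private and accurate with every near-ERM, including randomized ones. They assume $\epsilon\le1$, $\delta\le 1/(4nV^{3/2})$, and $V$ at least logarithmic in the sample sizes.

**Answering classification queries:** Bassily et al. answer $m$ queries with about $\sqrt{\gamma m}$ teachers of error $O(\gamma)$. For $m\le V$, the training that this number of teachers requires is unavoidable.

**Informal Theorem 1.1** (Corresponding to Theorems 3.1, 4.2). *Suppose the best error in the class is at most $\gamma$. Answering $m$ random queries with misclassification rate at most $1/3$ requires training cost $\tilde\Omega\big(V+V\sqrt{\gamma\min\{m,V\}}\big)$. When $\gamma$ is below a small constant, this cost is attained with $\tilde O(V^2/\epsilon)$ private examples and public unlabeled data.*

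**Publishing a classifier:** The same construction determines the cost of learning when data is plentiful.

**Informal Theorem 1.2** (Corresponding to Theorems 4.1, 4.2). *For $\gamma\le\alpha\le1/20$, learning to error $\alpha$ from $n$ private examples requires training cost*
$$\tilde\Omega\Big(V+V^{3/2}\sqrt{\min\{1,(\gamma+V/n)/\alpha\}}\Big).$$
*If $\alpha\ge C\gamma$, then cost $\tilde O(V+V^{3/2}\sqrt{\gamma/\alpha})$ is attained with $\tilde O(V^2/\epsilon\alpha)$ private examples and $\tilde O(V/\alpha)$ public unlabeled points.*

The hard classes have at most $2^V$ members. An algorithm that knew the class could thus learn it privately, for constant parameters, from $O(V)$ examples and no public data [12]. The lower bounds are our main contribution. The upper bounds combine the algorithm of [4] with smooth boosting.

## 2 Preliminaries

Labels lie in $\{\pm1\}$. We write $\mathsf{err}(h;\mathcal D)$ for the error of $h$ under a distribution $\mathcal D$, and $M_Z(h)$ for its number of mistakes on a sequence $Z$ of labeled examples. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n,m,V,1/\alpha$ and $1/\delta$. The letters $c_0,C$ denote positive absolute constants.

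**Definition 2.1** (Near-ERM). *Let $\mathcal H$ have VC-dimension at most $V$. A near-ERM for $\mathcal H$ is a possibly randomized map $\Theta$ that, on every input $Z$, returns $h\in\mathcal H$ with $M_Z(h)\le\min_{h'\in\mathcal H}M_Z(h')+V$. It keeps no state between calls.*

By standard VC bounds [7], a near-ERM is a proper agnostic PAC learner with sample complexity $O((V+\log(1/\beta))/\alpha^2)$ at confidence $1-\beta$. It also has the realizable sample complexity $\tilde O((V+\log(1/\beta))/\alpha)$. These are the guarantees used in the main theorems of [4].

**Definition 2.2** (Model-agnostic algorithm). *A model-agnostic algorithm works over any finite domain $\mathcal X$. It receives $V$, a private dataset $D\sim\mathcal D^n$, the marginal of $\mathcal D$ on $\mathcal X$, and oracle access to a near-ERM $\Theta$ for an unknown class $\mathcal H$. It may call $\Theta$ adaptively on arbitrary sequences, and it receives the full truth table of each reply. It has training cost $W$ if the lengths of its calls always sum to at most $W$. All other computation is free.*

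Knowledge of the marginal subsumes any amount of public unlabeled data.

**Definition 2.3** (Privacy [9]). *The algorithm is $(\epsilon,\delta)$-DP if, for every class and near-ERM, all public inputs, all $D,D'$ differing in one example, and every event $E$,*
$$\Pr[\mathcal A^\Theta(D)\in E]\le e^\epsilon\Pr[\mathcal A^\Theta(D')\in E]+\delta.$$
*The probability includes the coins of $\Theta$.*

This is weaker than the guarantee in [4], which holds for arbitrary $\Theta$. Our upper bounds meet the stronger guarantee.

**Definition 2.4** (Accuracy). *Each condition below must hold for every $\mathcal H$, $\Theta$ and $\mathcal D$ with $\min_{h\in\mathcal H}\mathsf{err}(h;\mathcal D)\le\gamma$.*

*(i) The algorithm answers $m$ queries at noise $\gamma$ if, given the features of $m$ fresh examples all at once, it mislabels at most $m/3$ of them with probability at least $2/3$.*

*(ii) It learns to error $\alpha$ at noise $\gamma$ if it outputs a classifier, not necessarily in $\mathcal H$, whose error is at most $\alpha$ with probability at least $9/10$.*

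### 2.1 Tools

We use Bernstein's inequality in the following form. A sum of independent mean-zero variables, bounded by $R$ in absolute value and with total variance at most $v$, exceeds $\sqrt{2vs}+Rs$ with probability at most $e^{-s}$. The next three facts are needed only for the upper bounds.

**Fact 2.5** (Aggregation [4]; see also [14]). *For all $m,T\ge1$ there is $k=\tilde O(\sqrt T)$ and a mechanism that labels $m$ points using $k$ classifiers and is $(1,\delta)$-DP under replacement of one classifier. If all but at most $T$ points receive a two-thirds majority, then with probability at least $0.99$ every point that receives one gets its majority label.*

**Fact 2.6** (Smooth boosting [3]). *Given $Z$ and $\kappa\in(0,1)$, one can adaptively produce $R=O(\log(2/\kappa))$ distributions on $Z$, each giving every example probability at most $1/(\kappa|Z|)$, with the following property. If each is answered by a classifier with error at most $1/4$ on it, then the majority of the answers makes at most $\kappa|Z|$ mistakes on $Z$.*

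**Fact 2.7** (Generalization [5, 7]). *With probability at least $1-\beta$ over $Z\sim\mathcal D^s$, every majority $f$ of $R$ members of $\mathcal H$ satisfies*
$$\mathsf{err}(f;\mathcal D)\le \frac{2M_Z(f)+O\big(VR\log(2R)\log(2s)+\log(1/\beta)\big)}{s}.$$

## 3 The Cost of Privately Answering Classification Queries

This section proves the main lower bound. We construct a random class and a near-ERM for it, establish three properties of the construction, and then describe the attack.

**Theorem 3.1** (Lower bound for classification queries). *Let $L=\ln(2nmV)$, $V\ge CL$, $\epsilon\le1$ and $\delta\le1/(4nV^{3/2})$. An $(\epsilon,\delta)$-DP model-agnostic algorithm that answers $m$ queries at noise $\gamma\in[0,1]$ from $n$ private examples has training cost*
$$W\ge\frac{c_0V}{L^{5/2}}\Big(1+\sqrt{\min\{1,\gamma+V/n\}\cdot\min\{m,V\}}\Big).$$

**Parameters:** Let $N$ be the least power of two with $N\ge300V^{3/2}(n+m+V)^2$, and let $\mathcal X=[N]$. Set
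$$b=5\ln N,\qquad P=\lfloor V/(10b)\rfloor,\qquad d=4P,\qquad S=V\sqrt{P/(2b)}.$$
Then $b=\Theta(L)$ and $P\ge1$. Consequently $d\ge V/(5b)$ and $V^{3/2}/(7b)\le S\le V^{3/2}$. A further parameter $a\in(0,1/2]$ will be chosen at the end.

**The code:** Draw $p\in[-1,1]^N$ with independent coordinates, where $(1+p_x)/2\sim\mathrm{Beta}(a,a)$. A function $c:[N]\to\{\pm1\}$ is *$p$-random* if, given $p$, its values are independent with $\mathbb E\,c(x)=p_x$.

Draw independent $p$-random *codewords* $c_{z,\nu}$ for all $z,\nu\in[N]$. We call $z$ the *tag* and $\nu$ the *nonce*. Draw one more $p$-random function $h^*$, and let $\mathcal D$ be the law of $(x,h^*(x))$ for uniform $x$. Averaged over $p$, two independent $p$-random functions disagree at a given point with probability
$$\mathbb E(1-p_x^2)/2=a/(2a+1)\le a.\tag{1}$$

**The class:** A *patch* of $c$ is a function that differs from $c$ on at most $P$ points. A *decoy* is obtained by cutting $[N]$ into at most $2d$ intervals and using, on each interval, a row of the $N\times N$ Walsh–Hadamard matrix or its negation.

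The class $\mathcal H$ consists of all decoys and all patches of codewords. In the *realizable version* we also include $h^*$. In either version,
$$|\mathcal H|\le(2N^2)^{2d}+N^2(N+1)^P+1\le N^{6d}\le2^V,$$
so the VC-dimension is at most $V$.

**Accusations:** For $u\in[-1,1]^N$ and a function $c$, define
$$s_1(c)=\sum_xu_x(c(x)-p_x),\qquad s_2(c)=-\sum_xu_x^2p_x(c(x)-p_x),\qquad \Sigma=\sum_xu_x^2(1-p_x^2).$$
We say that $u$ *accuses* $c$ if $\max\{s_1(c),s_2(c)\}>\sqrt{2b\Sigma}+2b$. Since $\Sigma\le\|u\|_2^2$, whenever $\|u\|_2^2\ge4000b$ and $c$ is not accused we have
$$\langle u,c\rangle\le\langle u,p\rangle+\|u\|_2^2/40.\tag{2}$$

**The learner:** For an input $Z$, let $w_x$ be the sum of the labels with which $x$ appears in $Z$. Thus $M_Z(h)=(|Z|-\langle w,h\rangle)/2$. If $|\mathrm{supp}\,w|>d$, there is a unique $\theta>0$ such that clipping each coordinate of $w/\theta$ to $[-1,1]$ gives a vector $u$ with $\|u\|_2^2=d$. We call $u$ the *profile* of $Z$. All ties between hypotheses are broken by the lexicographic order of their truth tables.

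---

**Algorithm 1** $\Theta_{\mathsf{tag}}$: A near-ERM that traces its input

---

**Input:** A sequence $Z$ of labeled examples, with weight vector $w$.

1. If $|\mathrm{supp}\,w|\le d$, return the decoy with the fewest mistakes on $Z$.
2. Let $u$ be the profile of $Z$, and let $h^\dagger$ minimize $M_Z$ over $\mathcal H$. If $\langle u,p\rangle<d/4$, return $h^\dagger$.
3. If $u$ accuses some codewords, choose one uniformly and let $z$ be its tag. Otherwise draw $z$ uniformly from $\mathrm{supp}\,w$.
4. Draw $\nu$ uniformly from $[N]$ and *issue* $c_{z,\nu}$. Let $h$ be its patch with the fewest mistakes on $Z$.
5. Return $h$ if $M_Z(h)\le M_Z(h^\dagger)+V$. Otherwise return $h^\dagger$.

---

A decoy can match the signs of $w$ on any $d$ points, so Step 1 returns an exact minimizer. Hence $\Theta_{\mathsf{tag}}$ is a near-ERM for every outcome of the construction.

The first lemma says that a vector well correlated with $p$ accuses one of the codewords from which it was made.

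**Lemma 3.2** (Tracing).

*(i) Given $p$, a fixed $u$ accuses a $p$-random function with probability at most $2e^{-b}$.*

*(ii) Let $k\ge1$ and $0\le t\le k$. Condition on independent $p$-random functions $g_1,\dots,g_t$, leaving $p$ random. Fix $u\in[-1,1]^N$ such that $U=\|u\|_2^2$ satisfies $aU\ge2000k^2b$. The probability that $\langle u,p\rangle\ge U/4$ and $u$ accuses none of $g_1,\dots,g_t$ is at most $3e^{-kb}$. This uses only the conditional law of $p$ on $\mathrm{supp}\,u$.*

*Proof.* Each score is a sum of independent mean-zero terms bounded by $2$, with total variance at most $\Sigma$. Bernstein's inequality gives (i).

For (ii), put $\lambda=t+2a\le2k$ and $\Lambda=k^2b$. After conditioning, the variables $(1+p_x)/2$ are independent Beta variables whose two parameters sum to $\lambda$. The formulas for Beta moments give
$$\mu_x:=\mathbb E\,p_x=\frac1\lambda\sum_jg_j(x),\qquad \lambda\,\mathrm{Var}(p_x)=\mathbb E(1-p_x^2).\tag{3}$$
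In particular, $\sum_j(g_j(x)-p_x)=2ap_x-\lambda(p_x-\mu_x)$. Therefore
$$\sum_js_1(g_j)=2a\langle u,p\rangle-Y_1,\qquad \sum_js_2(g_j)=\Sigma-2a\sum_xu_x^2p_x^2-Y_2,\tag{4}$$
where
$$Y_1=\sum_xu_x\lambda(p_x-\mu_x),\qquad Y_2=\sum_xu_x^2\big[1-p_x^2-\lambda p_x(p_x-\mu_x)\big].$$

By (3), each $Y_i$ is a sum of independent mean-zero terms. These terms are bounded by $1+2\lambda\le5k$. Writing $\bar\Sigma=\mathbb E\,\Sigma$, we also get from (3) that
$$\mathrm{Var}\,Y_1=\lambda\bar\Sigma,\qquad \mathrm{Var}\,Y_2\le2\sum_xu_x^4\big[\mathbb E(1-p_x^2)^2+\lambda^2\mathrm{Var}(p_x)\big]\le2(1+\lambda)\bar\Sigma.$$
Both variances are at most $6k\bar\Sigma$.

Apply Bernstein's inequality to $Y_1$ and $Y_2$, and the lower-tail Chernoff bound to $\Sigma$, each with failure probability $e^{-kb}$. Outside these three events,
$$\bar\Sigma\le2\Sigma+2kb,\qquad Y_i\le\sqrt{12\Lambda\bar\Sigma}+5\Lambda\le5\sqrt{\Lambda\Sigma}+10\Lambda.$$
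If no $g_j$ is accused, both sums of scores in (4) are at most $2\sqrt{\Lambda\Sigma}+2\Lambda$. Hence
$$\Sigma\le2aU+7\sqrt{\Lambda\Sigma}+12\Lambda,\qquad 2a\langle u,p\rangle\le7\sqrt{\Lambda\Sigma}+12\Lambda.$$
Since $7\sqrt{\Lambda\Sigma}\le(\Sigma+49\Lambda)/2$ and $\Lambda\le aU/2000$, the first inequality yields $\Sigma\le4aU+73\Lambda\le5aU$. The second then yields $2a\langle u,p\rangle\le0.356\,aU$, so $\langle u,p\rangle<U/4$. $\square$

The next two lemmas show that the learner does not need codewords it has not issued. On uninformative inputs the decoys beat them, and on the remaining inputs they all perform about equally well.

**Lemma 3.3** (Decoys). *Let $Z$ have profile $u$. Some decoy makes strictly fewer mistakes on $Z$ than every patch of every function $c$ with $\langle u,c\rangle<d/2$.*

*Proof.* Scan $[N]$ in order, closing the current interval just before its sum of $u_x^2$ would exceed $1$. Any two consecutive intervals have total sum greater than $1$, so there are at most $2d$ intervals.

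Let $u_I$ be $u$ restricted to an interval $I$. By Parseval's identity, some signed Hadamard row $\chi$ has $\langle u_I,\chi\rangle\ge\|u_I\|_2\ge\|u_I\|_2^2$. Together these rows form a decoy $r$ with $\langle u,r\rangle\ge d$. A point with $|u_x|=1$ is the only support point in its interval, so $r(x)=u_x$ there.

Write $w=\theta u+v$. The vector $v$ is supported on points with $|u_x|=1$, and its nonzero coordinates have the signs of $u$. Thus $\langle w,r\rangle\ge\|v\|_1+\theta d$. For a patch $h$ of $c$, on the other hand,
$$\langle w,h\rangle\le\|v\|_1+\theta(\langle u,c\rangle+2P)<\|v\|_1+\theta d.\qquad\square$$

**Lemma 3.4** (Patches). *Fix $p$ and $Z$ with $|Z|\le S$. Let $F_Z(c)$ be the least number of mistakes on $Z$ made by a patch of $c$. For $p$-random $c$, we have $|F_Z(c)-\mathbb EF_Z|\le V/2$ with probability at least $1-2e^{-b}$.*

*Proof.* List the weights $|w_x|$ of the points where $c(x)w_x<0$. Up to a constant independent of $c$, the value $F_Z(c)$ is the sum of this list after deleting its $P$ largest entries.

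Inserting $|w_x|$ changes that sum by zero if the list has fewer than $P$ entries. Otherwise it changes the sum by the smaller of $|w_x|$ and the $P$th largest entry, and that entry is at most $S/P$. So changing $c(x)$ changes $F_Z$ by at most $\min\{|w_x|,S/P\}$. The squares of these bounds sum to at most $S^2/P=V^2/(2b)$, and McDiarmid's inequality applies. $\square$

**Proposition 3.5** (The attack). *Let $k\ge1$ be an integer with $a\min\{m,d\}\ge2000k^2b$. Suppose that (A) $a\le\gamma/100$, or (B) $a\le P/(6n)$. Then an algorithm as in Theorem 3.1 must, on some execution, make either a call longer than $S$ or more than $k$ calls longer than $d$.*

*Proof.* Suppose that $\mathcal A$ does neither. We may assume it obeys these limits whatever replies it receives, by stopping it when it would exceed them. Use the realizable version of $\mathcal H$ in case (B), and the other version in case (A). Note that $m,d\ge4000b$.

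In the *real experiment*, we draw the construction, the dataset $D$ and the queries, and we run $\mathcal A$ with $\Theta_{\mathsf{tag}}$. Call the features $x_1,\dots,x_n$ of $D$ the *private points*. If the queries are distinct, an attacker forms the vector $u$ that holds the answer to each query at that query's coordinate and is zero elsewhere. The attacker outputs the tag of a uniformly chosen codeword accused by $u$. If the queries collide or no codeword is accused, it outputs nothing.

A *test* is a call that reaches Step 2, or the attacker's examination of $u$. There are at most $k+1$ tests, and the vector of each has squared norm $d$ or $m$.

**Step 1: Privacy limits the attacker.** Fix the construction and the queries. If example $i$ is replaced by an independent draw, the attacker's output is independent of the uniform point $x_i$, and so equals $x_i$ with probability at most $1/N$. Applying privacy and summing over $i$,
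$$\Pr[\text{the attacker outputs a private point}]\le n(e/N+\delta)\le0.26/S.\tag{5}$$

**Step 2: Unissued codewords can be ignored.** Define a *restricted experiment* using the same randomness, with these changes:

- Accusations are considered only against previously issued codewords.
- The hypothesis $h^\dagger$ is chosen only among decoys and patches of previously issued codewords.
- If a nonce repeats, a new independent $p$-random function is issued in place of the codebook entry.

This experiment first reads a codebook entry when it issues it. Hence, given $p$, the issued functions $g_1,g_2,\dots$ may be regarded as independent $p$-random functions drawn in advance, independently of the data and all coins. Given $p$ and the past, every unissued codeword is still $p$-random.

Let $c_*$ equal $h^*$ off the private points, with its values on the private points drawn anew according to $p$. The restricted experiment reads $h^*$ only on private points. So $c_*$ is also $p$-random given $p$ and the past. Call $c_*$ and the codewords not yet issued *hidden*.

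Let $B$ be the event that one of the following occurs in the restricted experiment:

- (a) A nonce repeats.
- (b) We are in case (B), and $h^*$ is not a patch of $c_*$.
- (c) At some test a hidden function is accused or, if the test is a call, violates the bound of Lemma 3.4.

Event (a) has probability at most $k^2/N$. In case (B), by (1), the number of disagreements between $h^*$ and $c_*$ is, given the private points, a sum of independent indicators with mean at most $an\le P/6$. By Chernoff's bound, (b) has probability at most $2^{-P}\le1/N$. By Lemmas 3.2(i) and 3.4, (c) has probability at most $4(k+1)(N^2+1)e^{-b}\le1/N$. Thus
$$\Pr[B]\le(k^2+2)/N\le1/(300S).\tag{6}$$

We claim that outside $B$ the two experiments coincide. Suppose they agree up to some test. They then accuse the same codewords at that test, which settles the attacker's step. For a call, observe that every member of $\mathcal H$ ignored by the restricted experiment is a patch of a hidden function.

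If $\langle u,p\rangle<d/4$, then (2) gives $\langle u,c\rangle<d/2$ for every hidden $c$. By Lemma 3.3, a decoy strictly beats every ignored hypothesis. Both experiments therefore return the same $h^\dagger$.

Otherwise both experiments issue the same codeword, which was hidden until now. By the bound of Lemma 3.4, its best patch $h$ makes at most $V$ more mistakes than any ignored hypothesis. The comparison in Step 5 of Algorithm 1 therefore has the same outcome in both experiments. If $h$ is rejected, the restricted minimizer strictly beats every ignored hypothesis, so it is also the real minimizer. This proves the claim.

**Step 3: Informative tests without private points are traced.** Work in the restricted experiment. Let $G$ be the following event: every test whose vector has $\langle u,p\rangle\ge\|u\|_2^2/4$ and no private point in its support accuses a previously issued codeword.

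A reply is determined by the input, the issued functions, and one bit recording whether $\langle u,p\rangle\ge d/4$. It does not depend on tags, nonces or accusations. Fix a string of at most $k$ bits, of which $t$ say "issue", and simulate the experiment with these bits in place of the true ones. The vector of the next test, if there is one, is a function of $D$, the queries, the coins of $\mathcal A$, and $g_1,\dots,g_t$.

Condition on all of these. The coordinates of $p$ off the private points then have exactly the law used in Lemma 3.2(ii). The true bits preceding any test form one of the strings considered, so a union bound gives
$$\Pr[\text{not }G]\le2^{k+1}\cdot3e^{-kb}\le0.01.$$

**Step 4: The attacker recovers a private point.** In case (B), the best error in $\mathcal H$ is zero. In case (A), it is at most $\gamma$ with probability at least $0.99$, by (1) and Markov's inequality. So in the real experiment, at most $m/3$ answers are wrong with probability at least $0.66$. By (6), the same holds in the restricted experiment with probability at least $0.65$.

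In the restricted experiment, let $E$ be the event that at most $m/3$ answers are wrong, $G$ holds, the queries are distinct and avoid the private points, and the attacker's vector does not accuse $c_*$. Then
$$\Pr[E]\ge0.65-0.01-(m^2+mn)/N-2e^{-b}\ge1/2.$$
On $E$, the attacker's vector satisfies $\langle u,c_*\rangle=\langle u,h^*\rangle\ge m/3$. By (2), $\langle u,p\rangle\ge m/4$. By $G$, the attacker therefore selects an issued codeword.

Follow the inherited tag of this codeword backwards. We reach a *root* call that issued a codeword without accusing any, and drew its tag from its own support. By $G$, that support contains a private point. It has at most $S$ points in all.

Neither $E$ nor the identity of the root depends on the values of the tags, so we may draw the root's tag last. The attacker thus outputs a private point with probability at least $1/(2S)$. By (6), this probability exceeds $0.49/S$ in the real experiment, contradicting (5). $\square$

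*Proof of Theorem 3.1.* We first show that some call must be longer than $d$. Let the class consist of the decoys and a uniformly random target. Use an exact minimizer that behaves as in Step 1 of Algorithm 1 on inputs of length at most $d$. If all calls are that short, the replies do not depend on the target.

With probability at least $0.99$, no query is a private point. In that case, negating the target off the private points preserves the algorithm's view and turns $j$ wrong answers into $m-j$. The success probability is therefore at most $0.51$, which is too small.

Now set
$$a=\min\Big\{\frac12,\ \max\Big\{\frac{\gamma}{100},\frac{P}{6n}\Big\}\Big\},\qquad k=\bigg\lfloor\sqrt{\frac{a\min\{m,d\}}{2000b}}\bigg\rfloor.$$
One of (A) and (B) holds. Proposition 3.5, or the argument above if $k=0$, gives $W\ge\min\{S,(k+1)d\}$. The theorem follows from $a=\Omega(\min\{1,\gamma+V/n\}/b)$, $d\ge V/(5b)$ and $S\ge V^{3/2}/(7b)$. $\square$

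**Remark 1.** *The proof also counts teachers. Unless some call has length $\tilde\Omega(V^{3/2})$, the algorithm needs $\tilde\Omega(\sqrt{\gamma\min\{m,V\}})$ separate calls, each of length $\tilde\Omega(V)$. Calls of length at most $d$ may be given free of charge.*

## 4 From Answering Queries to the Cost of Learning

A published classifier can answer queries, so Theorem 3.1 applies to learners. Diluting the hard distribution gives the dependence on $\alpha$.

**Theorem 4.1** (Lower bound for learning). *Let $0\le\gamma\le\alpha\le1/20$ with $\alpha>0$. Let $L=\ln(2nV)$, $V\ge CL$, $\epsilon\le1$ and $\delta\le1/(4nV^{3/2})$. An $(\epsilon,\delta)$-DP model-agnostic algorithm that learns to error $\alpha$ at noise $\gamma$ from $n$ private examples has training cost*
$$W\ge\frac{c_0}{L^{5/2}}\Big(V+V^{3/2}\sqrt{\min\{1,(\gamma+V/n)/\alpha\}}\Big).$$

*Proof.* Let $\mathcal A$ be such an algorithm. Put $\pi=20\alpha$ and $n'=\min\{n,\lceil20\pi n\rceil\}$. We use $\mathcal A$ to answer $m=V$ queries at noise $\gamma/\pi$ from $n'$ examples.

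Add to the domain a point $\star$ on which every hypothesis is $+1$. Extend the near-ERM by having it discard examples at $\star$. Those examples add the same number of mistakes to every hypothesis, so the extension is again a near-ERM.

Mark each of $n$ positions independently with probability $\pi$. If more than $n'$ are marked, answer $+1$ to every query. This happens with probability at most $1/20$. Otherwise, fill the marked positions with private examples, using each at most once, and fill the rest with $(\star,+1)$. Run $\mathcal A$ on this dataset and answer the queries with its output. Privacy is preserved, and the cost does not increase.

Apart from the overflow event, $\mathcal A$ is run on the mixture of $\mathcal D$, with weight $\pi$, and the point mass at $(\star,+1)$. The best error on this mixture is at most $\gamma$. With probability at least $0.85$, the output thus has error at most $\alpha/\pi=1/20$ under $\mathcal D$. By Markov's inequality, it then mislabels more than $m/3$ queries with probability at most $0.15$. The overall success probability is at least $0.85^2>2/3$.

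Finally, apply Theorem 3.1 with $n'\le400\alpha n+1$. $\square$

For the upper bound, we use the teacher–student construction of [4]. Each model is trained by boosting, so that all calls are short.

**Theorem 4.2** (Matching upper bounds). *Let $C\gamma\le\alpha\le1/20$ with $\alpha>0$, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. There are $(\epsilon,\delta)$-DP model-agnostic algorithms that:*

*(i) learn to error $\alpha$ at noise $\gamma$ with training cost $\tilde O(V+V^{3/2}\sqrt{\gamma/\alpha})$, using $\tilde O(V^2/\epsilon\alpha)$ private examples and $\tilde O(V/\alpha)$ public unlabeled points;*

*(ii) answer $m$ queries at noise $\gamma$ with training cost $\tilde O(V+V\sqrt{\gamma\min\{m,V\}})$, using $\tilde O(V^2/\epsilon)$ private examples and $\tilde O(V)$ public unlabeled points.*

*Proof.* It suffices to treat $\epsilon=1$. Running the resulting algorithm on a random subset containing at most an $\epsilon/2$ fraction of a larger dataset gives $(\epsilon,\delta)$-DP [2] at the same training cost.

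*Boosting.* Suppose some member of $\mathcal H$ makes at most $\kappa|Z|/8$ mistakes on $Z$. It then has error at most $1/8$ under each distribution of Fact 2.6. Calling $\Theta$ on $O(V+\log(R/\beta))$ draws from each distribution gives error at most $1/4$ in every round, with probability at least $1-\beta$. So at cost $\tilde O(V)$ we obtain a majority of $R$ hypotheses with at most $\kappa|Z|$ mistakes. Call this procedure $\mathsf{Boost}(Z,\kappa)$.

*Labeling $m$ points.* Fix $\rho>0$ with $\gamma\le\rho\le1/C$. Put $T=\lceil10^4\rho m\rceil$, and take $k=\tilde O(\sqrt T)$ from Fact 2.5. Train $k$ teachers by running $\mathsf{Boost}(\cdot,16\rho)$ on disjoint private chunks of size $\tilde O(V/\rho)$.

By Chernoff's bound and Fact 2.7, with probability at least $0.99$ the best hypothesis has empirical error at most $2\rho$ on every chunk, and every teacher has error at most $33\rho$. A fresh example is then mislabeled by more than a third of the teachers with probability at most $99\rho$. With probability at least $0.99$, at most $10^4\rho m$ of the $m$ points are of this kind. By Fact 2.5, all other points are labeled correctly with probability at least $0.99$.

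Each private example affects one teacher, so the labels are $(1,\delta)$-DP. The training cost is $\tilde O(V+V\sqrt{\rho m})$, and the number of private examples is $\tilde O(kV/\rho)$.

*Part (i).* Label $m=\tilde O(V/\alpha)$ public points using $\rho=\max\{\gamma,\alpha/(CV)\}$. With probability at least $0.99$, the best hypothesis errs on at most $100\gamma m$ of their unseen true labels. For large $C$, it then disagrees with at most $(10^4\rho+100\gamma)m\le\alpha m/64$ of the released labels.

Run $\mathsf{Boost}$ on the released labels with $\kappa=\alpha/8$. Its output disagrees with at most $\alpha m/4$ true labels, and so has error at most $\alpha$ by Fact 2.7. Allowing failure probability $0.01$ for each of these last two steps, the total is below $0.1$. Substituting $\rho$ and $m$ gives the stated cost, and the sample size is $\tilde O(V^{3/2}/\sqrt{\rho\alpha})\le\tilde O(V^2/\alpha)$.

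*Part (ii).* If $m\le V$, label the queries directly using $\rho=\max\{\gamma,1/(Cm)\}$. At most $10^4\rho m\le m/3$ are wrong, and the sample size is $\tilde O(Vm)$. If $m>V$, answer with the classifier from part (i) for target error $1/20$, and apply Markov's inequality. $\square$

**Remark 2.** *Take $\gamma=0$, and let $V$ exceed the hidden polylogarithmic factors. Theorem 4.1 shows that training cost $\tilde O(V)$ forces $n=\tilde\Omega(V^2/\alpha)$. Theorem 4.2 attains this for constant $\epsilon$. The same sample size appears in Remark 3 of [4], where the teachers are made accurate enough that almost no query is contested.*

## 5 Discussion

**Implications for knowledge transfer:** For small constant $\gamma$ and $\alpha$ with $\alpha\ge C\gamma$, and constant $\epsilon$, the learner in Theorem 4.3 of [4] trains once on each of $\tilde O(V^{3/2})$ examples. Theorem 4.1 shows that no model-agnostic algorithm improves this total by more than logarithmic factors. It also limits savings in data. If each private or public example is passed to the learner at most $E$ times, then $\tilde\Omega(V^{3/2}/E)$ examples are needed in all.

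**Label privacy:** Bassily et al. observe that their learner also serves when only labels are private. The two settings differ polynomially in training cost. For label privacy, one can flip each label with probability $1/(1+e^\epsilon)$ and call the learner once. Flipping changes all errors by the same affine map, so this gives error $\gamma+\alpha$ at cost $O(V/\epsilon^2\alpha^2)$. The extra factor $\sqrt V$ comes from protecting features, which are what our attacker recovers.

**What remains open:** The lower bounds use the learner's freedom to choose among nearly optimal hypotheses, and they do not apply to algorithms that are promised an exact minimizer. The upper bounds require $\alpha\ge C\gamma$. Finally, the realizable cost is not determined between the two extremes of sample size. For constant $\alpha$ and $\epsilon$ and $n$ between $\tilde O(V^{3/2})$ and $V^2$, Theorem 4.1 gives $\tilde\Omega(V^2/\sqrt n)$, while varying $\rho$ in the proof of Theorem 4.2 gives $\tilde O(V^3/n)$.

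## References

[1] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.

[2] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.

[3] B. Barak, M. Hardt, S. Kale. The uniform hardcore lemma via approximate Bregman projections. SODA 2009.

[4] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS 2018.

[5] E. Baum, D. Haussler. What size net gives valid generalization? Neural Computation, 1989.

[6] A. Block, M. Bun, R. Desai, A. Shetty, Z. S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.

[7] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.

[8] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

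[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[10] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT 2022.

[11] A. Karbasi, K. G. Larsen. The impossibility of parallelizing boosting. ALT 2024.

[12] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.

[13] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

[14] C. Liu, Y. Zhu, K. Chaudhuri, Y.-X. Wang. Revisiting model-agnostic private learning: faster rates and active learning. JMLR, 2021.

[15] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

[16] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

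[17] N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR 2017.

[18] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.

[19] C. Song, T. Ristenpart, V. Shmatikov. Machine learning models that remember too much. CCS 2017.

[20] G. Steinke, T. Steinke. Privately estimating black-box statistics. COLT 2026.

[21] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[22] G. Tardos. Optimal probabilistic fingerprint codes. Journal of the ACM, 2008.
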